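# A second-moment proof of the asymptotic normality of the degree mean square in heterogeneous random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree mean square compares the degrees of a network with those predicted by a random graph model. Ouadah, Robin and Latouche based a goodness-of-fit test on its asymptotic normality under the heterogeneous Erdős–Rényi model. We give a short proof of their theorem, which switches one or two edges, applies Taylor's formula and bounds every error by a second moment. The only limit theorem it uses is Lévy's continuity theorem. It treats all alternatives together with the null hypothesis, which the original projection argument does not cover. It also shows that, for arbitrary connection probabilities, the statistic is asymptotically normal whenever its variance diverges. Results for the degree variance and for sparse graphs follow. For exchangeable graphs, we prove normality under a non-degeneracy condition and show that some condition is needed.

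**Keywords:** degree mean square; goodness-of-fit; random graphs; Stein–Tikhomirov method.

## 1 Introduction

A simple way to check a network model is to ask whether it predicts the degrees correctly. The degree variance of Snijders (1981) serves this purpose when all nodes have the same expected degree. For heterogeneous models, Ouadah, Robin and Latouche (2020), hereafter ORL, introduced the degree mean square
$$
W=\frac1n\sum_{i=1}^n (D_i-\mu_i^0)^2,
$$
where $D_i$ is the degree of node $i$ and $\mu_i^0$ is its mean under the null model. Their main result (ORL, Theorem 2) gives the mean and variance of $W$ and states that it is asymptotically normal when the edges are independent. The level and the power of their test both rest on it. Our aim is to prove it as simply as possible.

We use the following notation. The graph is undirected, has no loops and has nodes $1,\dots,n$. The letters $e,f$ denote pairs of distinct nodes, and $Y_e$ is the indicator that $e$ is an edge. We write $e\sim f$ when $e$ and $f$ share exactly one node, and $\sum_{e\sim f}$ runs over *ordered* couples $(e,f)$. Expectation, variance and standard deviation are written $\mathbb E$, $\mathbb V$ and $\mathbb S$. A statistic $F$ is *asymptotically normal* if $(F-\mathbb EF)/\mathbb SF$ converges in distribution to $\mathcal N(0,1)$.

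Once centered, $W$ is the sum of a linear form and a quadratic form in the centered edge indicators. ORL apply Lindeberg's theorem to the first and discard the second. This requires the linear form to dominate, which fails under the null hypothesis (Remark 1). Brune, Flossdorf and Jentsch (2023, Section 4.1) noticed this for the degree variance of a homogeneous graph, and treated that case with Janson's limit theorem for centered subgraph counts. Kaur and Röllin (2021) prove joint normal approximation of such counts in dense heterogeneous models.

General tools can also be brought to the problem. They include the limit theorems for quadratic and linear-quadratic forms of de Jong (1987) and Kelejian and Prucha (2001), and the discrete Malliavin–Stein bounds of Nourdin, Peccati and Reinert (2010) and Eichelsbacher et al. (2021). The closest short argument we know is that of Chatterjee (2008, Proposition 3.1), for quadratic forms in symmetric signs with no linear term. All of these involve a fourth-order step: one controls a fourth moment, or shows that a random substitute for the variance is concentrated.

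The proof below has no such step, invokes no general normal approximation theorem and never compares the linear and quadratic parts. Its ingredients are classical. Comparing $\mathbb E[Zg(Z)]$ with $\mathbb Eg'(Z)$ is the idea of Stein (1972), and the version for characteristic functions is due to Tikhomirov (1980). Identity (4) is the usual discrete integration by parts, which also underlies the Malliavin–Stein bounds. The saving comes from applying it to *both* factors of each quadratic monomial. The variance then appears as a constant, so no concentration estimate is needed.

Section 2 concerns independent edges. The theorem is proved in Section 2.1, and Sections 2.2 and 2.3 draw the consequences for the test and for sparse graphs. Section 3 discusses exchangeable graphs.

## 2 Independent random graph models

In the heterogeneous Erdős–Rényi model $HER(\mathbf p)$, the $Y_e$ are independent Bernoulli variables with parameters $p_e$. The null model is $HER(\mathbf p^0)$, so that $\mu_i^0=\sum_{j\ne i}p^0_{ij}$. Both matrices may depend on $n$ in any way, and all moments are taken under $HER(\mathbf p)$. The following condition contains the non-sparse framework of ORL.

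**Assumption 1.** There is a constant $c\in(0,1/2)$ such that $c\le p_e\le 1-c$ for all $e$ and $n$.

### 2.1 Asymptotic normality

Let $\sigma_e^2=p_e(1-p_e)$, $\delta_{ij}=p_{ij}-p_{ij}^0$ and $\Delta_i=\sum_{j\neq i}\delta_{ij}$. For $e=\{i,j\}$, put
$$
\ell_e=1-2p_e+\Delta_i+\Delta_j,\qquad m_e=\sum_{f:\,f\sim e}\sigma_f^2,
$$
and let
$$
s^2=\sum_e\sigma_e^2\Big(\ell_e^2+\frac{m_e}2\Big),\qquad K=\max_e\,\max(1,|\ell_e|,m_e).
$$
Since $|\Delta_i|\le n-1$ and each pair $e$ has $2(n-2)$ neighbors $f$, we always have $K\le 2n$.

**Theorem 1.** *For all $\mathbf p$ and $\mathbf p^0$,*
$$
\mathbb EW=\frac1n\Big(2\sum_e\sigma_e^2+\sum_i\Delta_i^2\Big),\qquad \mathbb VW=\frac{4s^2}{n^2}. \tag{1}
$$
*If $s>0$, then $Z=(W-\mathbb EW)/\mathbb SW$ satisfies, for all real $t$,*
$$
\big|\mathbb E\,\mathrm e^{\mathrm itZ}-\mathrm e^{-t^2/2}\big|\le \frac{7K|t|}{s}\le\frac{28|t|}{\mathbb SW}. \tag{2}
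$$
*Hence $W$ is asymptotically normal whenever $K/s\to0$. This holds if $\mathbb VW\to\infty$, and in particular under Assumption 1.*

The moments (1) are those of ORL's Theorem 2, because
$$
\begin{aligned}
\frac12\sum_i\Delta_i^2&=\sum_{i<j}\delta_{ij}^2+\sum_{i<j<k}(\delta_{ij}\delta_{ik}+\delta_{ij}\delta_{jk}+\delta_{ik}\delta_{jk}),\\
\frac12\sum_e\sigma_e^2m_e&=\sum_{i<j<k}(\sigma_{ij}^2\sigma_{ik}^2+\sigma_{ij}^2\sigma_{jk}^2+\sigma_{ik}^2\sigma_{jk}^2).
\end{aligned}
$$

*Proof.* **Moments.** Let $X_e=Y_e-p_e$, so that $D_i-\mu_i^0=\Delta_i+\sum_{e\ni i}X_e$. Squaring, summing over $i$ and using $X_e^2=\sigma_e^2+(1-2p_e)X_e$, we get
$$
nW=2\sum_e\sigma_e^2+\sum_i\Delta_i^2+2T,\qquad T=\sum_e\ell_eX_e+\frac12\sum_{e\sim f}X_eX_f. \tag{3}
$$
The distinct monomials of $T$ are centered and orthogonal. Thus $\mathbb ET=0$ and $\mathbb ET^2=s^2$, which gives (1).

**Switching one edge.** For a function $F$ of the graph, let $\partial_eF=F|_{Y_e=1}-F|_{Y_e=0}$. Averaging over $Y_e$ first gives
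$$
\mathbb E[X_eF]=\sigma_e^2\,\mathbb E[\partial_eF]. \tag{4}
$$
Put
$$
H_e=\partial_eT=\ell_e+\sum_{f:\,f\sim e}X_f,\qquad h_e=\mathbb EH_e^2=\ell_e^2+m_e,
$$
and note that $\sum_e\sigma_e^2h_e\le2s^2$.

Let $g:\mathbb R\to\mathbb C$ have a 1-Lipschitz derivative. Replacing $Y_e$ by $1-Y_e$ adds $\varepsilon_eH_e$ to $T$, where $\varepsilon_e=1-2Y_e=\pm1$. So $\partial_e\,g(T)=\varepsilon_e[g(T+\varepsilon_eH_e)-g(T)]$, and likewise for $g'$. By Taylor's formula,
$$
|\partial_e\,g(T)-H_e\,g'(T)|\le \tfrac12H_e^2,\qquad |\partial_e\,g'(T)|\le|H_e|.
$$
Moreover, by (4),
$$
\mathbb E[H_e\,g'(T)]=\ell_e\,\mathbb Eg'(T)+\sum_{f:\,f\sim e}\sigma_f^2\,\mathbb E[\partial_f\,g'(T)].
$$
Applying (4) to $F=g(T)$ therefore yields
$$
\mathbb E[X_e\,g(T)]=\sigma_e^2\big(\ell_e\,\mathbb Eg'(T)+r_e\big),\qquad |r_e|\le\frac{h_e}2+\sum_{f:\,f\sim e}\sigma_f^2\,\mathbb E|H_f|. \tag{5}
$$

**Switching two edges.** Let $e\sim f$, and write $u=\varepsilon_eH_e$, $v=\varepsilon_fH_f$ and $\varepsilon=\varepsilon_e\varepsilon_f$. Switching both $Y_e$ and $Y_f$ adds $u+v+\varepsilon$ to $T$, so
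$$
\begin{aligned}
\partial_e\partial_f\,g(T)={}&\varepsilon\big[g(T+u+v+\varepsilon)-g(T+u+v)\big]\\
&+\varepsilon\big[g(T+u+v)-g(T+u)-g(T+v)+g(T)\big].
\end{aligned}
$$
The first term is within $|u|+|v|+1$ of $g'(T)$, and the second has modulus at most $|uv|$. These two bounds add up to at most $u^2+v^2+2$. Using (4) twice, we obtain
$$
\mathbb E[X_eX_f\,g(T)]=\sigma_e^2\sigma_f^2\big(\mathbb Eg'(T)+r_{ef}\big),\qquad |r_{ef}|\le h_e+h_f+2. \tag{6}
$$

**Summation.** Add (5) and (6) with the coefficients they have in $T$. The main terms sum to exactly $s^2\,\mathbb Eg'(T)$. For the errors, use $|\ell_e|\le K$ and $|\ell_e|\,\mathbb E|H_f|\le(h_e+h_f)/2$:
$$
\begin{aligned}
\big|\mathbb E[Tg(T)]-s^2\,\mathbb Eg'(T)\big|
&\le\frac K2\sum_e\sigma_e^2h_e+\sum_{e\sim f}\sigma_e^2\sigma_f^2\,(h_e+h_f+1)\\
&=\sum_e\sigma_e^2\Big(\frac K2h_e+2m_eh_e+m_e\Big)\le 7Ks^2.
\end{aligned} \tag{7}
$$
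The last inequality uses $m_e\le K$, $m_e\le h_e\le Kh_e$ and $\sum_e\sigma_e^2h_e\le2s^2$.

Let $\psi$ be the characteristic function of $Z=T/s$. For $t\ne0$, the choice $g(x)=(s/t)^2\mathrm e^{\mathrm itx/s}$ turns (7) into $|\psi'(t)+t\psi(t)|\le7Kt^2/s$. Integrating the derivative of $\mathrm e^{t^2/2}\psi(t)$ gives
$$
\big|\mathrm e^{t^2/2}\psi(t)-1\big|\le\frac{7K}s\int_0^{|t|}x^2\mathrm e^{x^2/2}\,dx\le\frac{7K|t|}{s}\,\mathrm e^{t^2/2}.
$$
Since $K\le2n$ and $s=n\,\mathbb SW/2$, this proves (2), and Lévy's continuity theorem gives the convergence. Finally, under Assumption 1 we have $\sigma_e^2\ge c/2$ and $m_e\ge c(n-2)$, so that $\mathbb VW\ge c^2(n-1)(n-2)/(2n)\to\infty$. ∎

**Remark 1.** The linear part of $T$ is, up to scale, the Hájek projection used by ORL. If $\mathbf p=\mathbf p^0$, then $|\ell_e|\le1$ and its variance is at most $n^2/8$. It even vanishes when all the probabilities equal $1/2$. The quadratic part has variance of order $n^3$ under Assumption 1, so it cannot be discarded.

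**Remark 2.** Let $N\sim\mathcal N(0,1)$. For every 1-Lipschitz function $\varphi$, the equation $g'(x)-xg(x)=\varphi(x)-\mathbb E\varphi(N)$ has a solution with a 2-Lipschitz derivative (Chen, Goldstein and Shao, 2011, Lemma 2.4). So (7) also bounds the Wasserstein distance between $Z$ and $N$ by $14K/s$. This is $O(n^{-1/2})$ under Assumption 1, uniformly in $\mathbf p^0$.

#### Degree variance test

The degree variance is $V=n^{-1}\sum_i(D_i-\overline D)^2$, where $\overline D$ is the average degree. Its normality (ORL, Corollary 1) follows from Theorem 1 without a new decomposition.

**Corollary 1.** *Take every $p_e^0$ equal to the average of the $p_e$. If $K/s\to0$, and in particular under Assumption 1, then $V$ is asymptotically normal.*

*Proof.* With this choice, $W-V=(\overline D-\mathbb E\overline D)^2=4n^{-2}(\sum_eX_e)^2$. For $e\ni i$ we have $\mathbb VD_i\le m_e+\sigma_e^2\le2K$, so $w=\sum_e\sigma_e^2$ is at most $nK$. Expanding the square as in (3) gives
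$$
\mathbb V(W-V)\le\frac{16}{n^4}(w+2w^2)\le\frac{48K^2}{n^2}=12\,\frac{K^2}{s^2}\,\mathbb VW .
$$
Hence $\mathbb SV/\mathbb SW\to1$, and the difference between the standardized versions of $V$ and $W$ tends to zero in $L^2$. ∎

### 2.2 Test and power

Let $t_{1-\alpha}$ be the standard normal quantile of order $1-\alpha$. Let $\mathbb E_0W$ and $\mathbb S_0W$ be given by (1) with $\mathbf p=\mathbf p^0$. The test of ORL rejects $HER(\mathbf p^0)$ when $W>\mathbb E_0W+t_{1-\alpha}\mathbb S_0W$.

**Corollary 2.** *If $K/s\to0$, the rejection probability under $HER(\mathbf p)$ is*
$$
\mathbb P\Big(N>\frac{\mathbb E_0W+t_{1-\alpha}\mathbb S_0W-\mathbb EW}{\mathbb SW}\Big)+o(1).
$$
*In particular, it tends to $\alpha$ when $\mathbf p=\mathbf p^0$.*

*Proof.* The limit law in Theorem 1 is continuous, so the distribution functions converge uniformly. ∎

### 2.3 Case of sparse graphs

As (2) holds for all probabilities, the sparse case only requires an estimate of $K/s$. Let $\bar\mu=n^{-1}\sum_i\mathbb ED_i$ and $d=\max_i\max(\mathbb ED_i,\mu_i^0)$.

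**Proposition 1.** *Suppose that $\max_ep_e\to0$, that $n\bar\mu\to\infty$, and that $d\le\max(C\bar\mu,1/8)$ for some constant $C$ and all large $n$. Then $W$ and $V$ are asymptotically normal.*

*Proof.* We have $|\Delta_i|\le d$ and $m_e\le2d$, so $K\le1+2d$. For large $n$ we also have $\sigma_e^2\ge p_e/2$.

If $d\le1/8$, then $\ell_e\ge1-4d\ge1/2$. Thus $s^2\ge n\bar\mu/16$ and $K/s\le5/\sqrt{n\bar\mu}$.

If $d>1/8$, then $\bar\mu>1/(8C)$ and $K\le10C\bar\mu$. For large $n$,
$$
2s^2\ge\sum_{e\sim f}\sigma_e^2\sigma_f^2=\sum_i(\mathbb VD_i)^2-2\sum_e\sigma_e^4\ge\frac{n\bar\mu^2}4-n\bar\mu\max_ep_e\ge\frac{n\bar\mu^2}8,
$$
so $K/s\le40C/\sqrt n$.

Thus $K/s\to0$ and Theorem 1 applies. Replacing every $\mu_i^0$ by $\bar\mu$ does not increase $d$, so Corollary 1 applies too. ∎

**Remark 3.** In Proposition 1 of ORL, a fraction $n^{-b}$ of the probabilities are of order $n^{-a}$ and the others vanish, with $a>0$, $b\ge0$ and $a+b<2$. Then $\bar\mu$ is of order $n^{1-a-b}$. Our hypotheses hold if each row of $\mathbf p$ and $\mathbf p^0$ has $O(n^{1-b}+\log n)$ non-zero entries, which is automatic when $b=0$.

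Some restriction on the position of the zeros is necessary. Let $\mathbf p=\mathbf p^0$ give probability $p=n^{-1/2}/2$ to $L=\lfloor (n-1)/2\rfloor$ pairs containing node 1, and zero to all other pairs, so that $a=1/2$ and $b=1$. With $\lambda=Lp(1-p)\to\infty$ and $\zeta=(D_1-Lp)/\sqrt\lambda$,
$$
nW/\lambda=\zeta^2+1+(1-2p)\zeta/\sqrt\lambda\xrightarrow{\ D\ }\chi_1^2+1 .
$$
By convergence of types, $W$ is not asymptotically normal.

## 3 Exchangeable random graph models

Let $\Phi:[0,1]^2\to[0,1]$ be a fixed symmetric measurable function. In the model $EG(\Phi)$, the nodes carry independent uniform labels $U_i$. Given the labels, the $Y_{ij}$ are independent Bernoulli variables with parameters $\Phi(U_i,U_j)$. For a null graphon $\Phi^0$, the statistic $W$ is formed with $\mu_i^0=(n-1)q$, where $q=\iint\Phi^0$.

### 3.1 Asymptotic normality

Theorem 4 of ORL states that $W$ is asymptotically normal for every $\Phi$. A restriction is needed, as Remark 4 shows. Define
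$$
\kappa(x)=\int_0^1(\Phi(x,y)-q)\,dy,\qquad \gamma(x)=\kappa(x)^2+2\int_0^1(\Phi(x,y)-q)\,\kappa(y)\,dy,
$$
and let $\theta=\mathbb E\gamma(U_1)$ and $\eta=\mathbb S\gamma(U_1)$. When $\eta>0$, the projection argument of Hoeffding (1948) suffices. It needs neither a limit theorem for pattern counts nor ORL's exact variance formula, which we do not rederive.

**Theorem 2.** *Under $EG(\Phi)$, we have $\mathbb SW=\eta\,n^{3/2}+O(n)$. The statistic $W$ is asymptotically normal if $\eta>0$, or if $\Phi$ is a constant in $(0,1)$.*

*Proof.* Let $A_{ij}=Y_{ij}-q$ and $\xi_{ijk}=A_{ij}A_{ik}+A_{ij}A_{jk}+A_{ik}A_{jk}$. Then
$$
nW=2\sum_{i<j}A_{ij}^2+2\sum_{i<j<k}\xi_{ijk},\qquad \mathbb E[\xi_{ijk}\mid U_i]=\gamma(U_i).
$$
The bounded variables $\rho_{ijk}=\xi_{ijk}-\gamma(U_i)-\gamma(U_j)-\gamma(U_k)+2\theta$ have mean zero given any single label. Two of them are independent if their triples are disjoint, and conditionally independent given $U_i$ if the triples share only node $i$. In both cases they are uncorrelated. Only $O(n^4)$ couples of triples remain, and $\sum_{i<j}A_{ij}^2\le n^2$. Therefore
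$$
n(W-\mathbb EW)=(n-1)(n-2)\sum_i(\gamma(U_i)-\theta)+R,\qquad \mathbb ER^2=O(n^4).
$$
This gives the estimate of $\mathbb SW$. If $\eta>0$, the remainder is negligible and the central limit theorem for i.i.d. variables applies. If $\Phi$ is a constant in $(0,1)$, the edges are independent and Theorem 1 applies. ∎

The condition $\eta>0$ is thus exactly the case in which the scaling $n^{3/2}$ used by ORL gives a non-degenerate limit.

**Remark 4.** Let $\Phi=\Phi^0$ equal 1 when its two arguments lie in the same half of $[0,1]$, and 0 otherwise. Then $q=1/2$ and the graph consists of two cliques, of sizes $(n\pm M)/2$, where $M$ is a sum of $n$ independent symmetric signs. The centered degrees in the two cliques are $(\pm M-1)/2$, so
$$
4W=1+(1-2/n)M^2 .
$$
Hence $4W/n$ converges in distribution to $\chi_1^2$, and $W$ is not asymptotically normal. Such non-Gaussian limits are known for subgraph counts in regular graphons; see Hladký, Pelekis and Šileikis (2021) and Bhattacharya, Chatterjee and Janson (2023).
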